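# The time needed to find a resonance: a sharp threshold for efficient experiment design in fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oscillator with damping $k$ and unknown stiffness is driven by an input of mean power one and observed in fractional noise. The most informative input is tuned to the resonance, which has to be found first. We ask how long the observation must last before an adaptive procedure can match the tuned input, when the frequency is only known to lie in $[a\Omega,b\Omega]$ and $\Omega\to\infty$. For every Hurst index $H\in[\frac12,1)$ the threshold is $T^*=\frac{4k}{\pi}(b^3-a^3)\Omega^3\log\Omega$. Below it no feedback rule is efficient. Above it four stages suffice, whereas three stages are not efficient at any fixed multiple of $T^*$. For white noise, or for inputs that start after time one, we also find the exact efficiency of the best two-stage procedure.

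## 1. Introduction

### 1.1 Historical survey

The input that maximizes the Fisher information of a linear system usually depends on the unknown parameter [7]. One can then optimize the worst case [14], or learn the input from the data. For partially observed systems in white noise, Ovseevich, Khasminskii and Chow [13] obtain efficiency from a short pilot experiment followed by a tuned one. Design in fractional noise was studied by Brouste, Kleptsyna and Popier [3]. Cai and Lv [4] treat the second order equation, whose preferred input oscillates at the unknown resonance frequency, and propose a two-stage procedure for it.

In [3, 4, 13] the parameter set stays fixed as the observation time grows, so locating the resonance costs nothing in the limit. For fully observed systems, Wagenmaker and Jamieson [15] give finite-time guarantees that are optimal up to constant factors after a sufficient burn-in time. We know of no earlier determination of the time at which exact efficiency becomes possible, or of the number of stages that it then requires.

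The closest results concern adaptive sensing of sparse vectors. Successive screening is due to Haupt, Castro and Nowak [8], and lower bounds for arbitrary feedback appear in [1, 5]. Wei and Hero [16] show, in a Bayesian model, that two stages approach the oracle as the budget tends to infinity. These models have separate coordinates, whereas a resonance has a continuous location, heavy spectral tails and memory.

Several ideas below come from communication theory: the balance between local and gross errors [11, 17], the error exponents of orthogonal signals [17], the link between expected rank and cutoff rate [2], and the confirmation of a tentative decision [18].

Section 2 states the results. Section 3 transforms the model and proves the theorems, except for three lemmas whose proofs form Section 4.

### 1.2 The Model and Statement of the Problem

We study the system of [4],

$$x''+kx'+\vartheta x=u,\quad x(0)=x'(0)=0,\qquad dY_t=x(t)\,dt+dV^H_t,\quad 0\le t\le T. \tag{1}$$

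Here $V^H$ is a normalized fractional Brownian motion, $H\in[\frac12,1)$ and $k>0$ are known, and $u$ is real. As in [4], the *energy* of $u$ is the squared Cameron–Martin norm of $\int_0^\cdot u$, made explicit in Section 3.1. For $H=\frac12$ it is $\int_0^Tu^2dt$. Let $\mathcal J_T(\vartheta)$ be the largest Fisher information of a deterministic input with energy at most $T$.

A *procedure* consists of an estimator $\hat\vartheta$ and an input that is a predictable functional of $Y$, with energy at most $T$ on every path. It has *$m$ stages* if there are times $0=t_0\le t_1\le\dots\le t_m=T$ such that $t_i$ and the input on $[t_{i-1},t_i)$ are determined by the observations up to $t_{i-1}$. In particular, the first stage is deterministic. We write $m=\infty$ for unrestricted feedback.

Write $\vartheta=\omega^2+k^2/4$, so that $\omega$ is the frequency of free oscillation. Fix $0<a<b$, and let $\mathbb K$ be the set of $\vartheta$ with $a\Omega\le\omega\le b\Omega$. Define

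$$R=\sup_{\vartheta\in\mathbb K}\mathcal J_T(\vartheta)\,\mathbf E_\vartheta(\hat\vartheta-\vartheta)^2,\qquad \mathcal R_m=\inf_{m\text{-stage procedures}}R. \tag{2}$$

Efficiency in the sense of [4] means $R\to1$. Our question is: **how large must $T$ be, in terms of $\Omega$, for efficiency to be possible, and are two stages then enough?**

## 2. Main Result

Throughout, $\Omega\to\infty$ and

$$\frac{T}{T^*}\to\gamma\in(0,\infty),\qquad T^*=\frac{4k}{\pi}(b^3-a^3)\,\Omega^3\log\Omega . \tag{3}$$

The threshold and the number of stages need no further assumption. The exact values of the risk are stated under the following condition.

**(D)** Either $H=\frac12$, or the infimum in (2) is restricted to inputs that vanish on $[0,1]$.

### 2.1 Case of four or more stages

**Theorem 1.** *Let $H\in[\frac12,1)$ and $4\le m\le\infty$.*

1. *If $\gamma>1$, then $\mathcal R_m\to1$.*
2. *If $\gamma<1$, then $\liminf\mathcal R_m>1$. Under (D),*
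$$\mathcal R_m=\Omega^{3(1-\gamma)+o(1)},$$
*and this formula also holds for $m=2,3$.*

### 2.2 Case of at most three stages

**Theorem 2.** *Let $H\in[\frac12,1)$.*

1. *For every $\gamma$, we have $\mathcal R_1\to\infty$ and $\liminf\mathcal R_2\ge\liminf\mathcal R_3>1$.*
2. *Under (D),*
$$\frac1{\mathcal R_2}\to1-\frac{\max(2,\,4-\gamma)}{3\gamma}\quad\text{if }\gamma>1,\qquad\qquad \frac1{\mathcal R_3}\to1-\frac1{3\gamma}\quad\text{if }\gamma>\tfrac73 .$$

Thus, under (D) and for $\gamma>\frac73$, the search costs an observation time of $\frac23T^*$ with two stages, $\frac13T^*$ with three, and $o(T^*)$ with four.

**Remark 1.** A broadband input of energy $pT^*/6$ gives the resonance a signal-to-noise ratio $p\log\Omega$. The constants come from three levels. At $p=2$ the resonance becomes detectable. At $p=4$ its expected rank among the candidate frequencies drops to $\Omega^{o(1)}$. At $p=6$ the probability of overlooking it falls to about $1/T$, which offsets the loss from a gross error.

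**Remark 2.** We do not treat $\gamma=1$, the limit of $\mathcal R_3$ for $1<\gamma\le\frac73$, or the exact values for $H>\frac12$ without (D).

## 3. Preliminary Results

Put $s=H-\frac12$ and $L=\log\Omega$. We write $\|\cdot\|$ for the norm of $L^2[0,T]$ and for operator norms, $\|\cdot\|_I$ for the norm of $L^2(I)$, and $v^t=v1_{[0,t]}$. All estimates are uniform in $\omega\in[a\Omega,b\Omega]$. Positive constants $c,C$ may depend on fixed parameters, but not on $\Omega$.

### 3.1 Transformation of the Model

The process $\int_0^tr^{-s}(t-r)^{-s}dV^H_r$ is a Gaussian martingale. Its variance $w(t)$ is proportional to $t^{1-2s}$, and it generates the filtration of $V^H$ [12]. Define

$$Qf(t)=w'(t)^{-1/2}\frac{d}{dt}\int_0^tr^{-s}(t-r)^{-s}f(r)\,dr .$$

Then $Q^{-1}v=c_H\,t^sI^s(t^{-s}v)$, where $I^s$ is the Riemann–Liouville integral. The inputs of finite energy are $u=Q^{-1}v$ with $v\in L^2[0,T]$, and the energy is $\|v\|^2$.

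Applying the same transformation to $Y$, as in [4, 10], gives a process $Z$ with the same filtration $(\mathcal F_t)$ as $Y$ and

$$dZ_t=(A_\omega v)(t)\,dt+dW_t,\qquad \|v\|^2\le T,\qquad A_\omega=QG_\omega Q^{-1}. \tag{4}$$

Here $W$ is a Brownian motion, and $G_\omega$ is causal convolution with $\omega^{-1}e^{-kt/2}\sin\omega t$. Both $Q$ and $Q^{-1}$ are causal, so stages mean the same for $u$ and $v$. For $H=\frac12$ we have $A_\omega=G_\omega$. By (1),

$$A_\omega-A_{\omega'}=(\vartheta'-\vartheta)A_{\omega'}A_\omega,\qquad \partial_\vartheta A_\omega=-A_\omega^2 . \tag{5}$$

The transfer function of $G_\omega$ is

$$g_\omega(\nu)=\frac1{\vartheta-\nu^2+ik\nu}=\frac1{(\omega-\nu+ik/2)(\omega+\nu-ik/2)},\qquad \sup_\nu|g_\omega(\nu)|=\frac1{k\omega}. \tag{6}$$

**Lemma 3.1.** *If $v=0$ on $[0,\tau)$, where $\tau\ge0$, then*
$$\|(A_\omega-G_\omega)v\|^2\le \frac{C\|v\|^2}{\Omega^3(1+\Omega\tau)}.$$
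*For every $v$ and every $\tau\ge1/\Omega$, we have $\|A_\omega v\|_{[0,\tau]}\le C\tau\|v\|/\Omega$.*

### 3.2 Likelihood function and the Fisher information

Let $\mathbf P_\omega$ be the law of (4), and let $\mathbf P_0$ be the law under which $Z$ has no drift. By Girsanov's theorem and (5), the score for $\vartheta$ is $-\int A_\omega^2v\,dW$. Hence $\mathcal J_T=T\|A_\omega^2\|^2$.

By (6), $\|G_\omega^2\|\le(k\omega)^{-2}$. The input $\cos\omega t$ attains this bound asymptotically, because its transient has norm $O(\Omega^{-2})$. Lemma 3.1 gives $\|A_\omega-G_\omega\|\le C\Omega^{-3/2}$, and therefore

$$\|A_\omega\|\le \frac C\Omega,\qquad \mathcal J_T(\vartheta)=(1+o(1))\frac{T}{(k\omega)^4}\asymp\frac L\Omega . \tag{7}$$

We do not use the limits stated in [4] for fixed $\vartheta$. Projecting on $\mathbb K$, we may assume that the *loss* $\ell=\mathcal J_T(\vartheta)(\hat\vartheta-\vartheta)^2$ is at most $CT=\Omega^{3+o(1)}$.

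**Change of measure.** Let $Z$ have drifts $f,f'$, bounded in $L^2$, under laws $\mathbf P,\mathbf P'$. Let the random variable $0\le X\le1$ vanish unless $\|f-f'\|^2\le d$. Then, for $\zeta>0$,

$$\mathbf EX\le e^{d/2+\zeta}\,\mathbf E'X+e^{-\zeta^2/(2d)} . \tag{8}$$

Indeed, $\log(d\mathbf P/d\mathbf P')=M_T+\frac12\langle M\rangle_T$ with $M=\int(f-f')dW$, and $\mathbf P(M_T>\zeta,\langle M\rangle_T\le d)\le e^{-\zeta^2/(2d)}$. If $X$ is $\mathcal F_t$-measurable for a stopping time $t$, the norm may be taken over $[0,t]$.

Call a change of drift *negligible* if its squared norm is at most $CL/\Omega$ on every path. By (8) with $X=\ell/(CT)$ and $\zeta=\Omega^{-1/4}$, such a change alters $R$ only by a factor $1+o(1)$ and a term $o(1)$. By Lemma 3.1, replacing $A_\omega$ by $G_\omega$ is negligible for inputs that vanish on $[0,1]$. Lower bounds under (D) therefore need only be proved for $H=\frac12$.

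**The prior.** Let $\mu$ be the probability measure on $[a\Omega,b\Omega]$ with density $3\omega^2/((b^3-a^3)\Omega^3)$. For $\nu\ge0$,
$$\omega^2|g_\omega(\nu)|^2\le\frac{\omega^2}{(\omega+\nu)^2}\cdot\frac1{(\omega-\nu)^2+k^2/4}.$$
The first factor is at most $1$, and equals $\frac14+o(1)$ when $|\omega-\nu|\le L$. So the integral over $\omega\in[a\Omega,b\Omega]$ is at most $\pi/(2k)+o(1)$, uniformly in $\nu$. Plancherel's theorem and Lemma 3.1 give, for every $v$,

$$\int\|G_\omega v\|^2d\mu\le(6+o(1))\frac{L\|v\|^2}{T^*},\qquad \int\|A_\omega v\|^2d\mu\le(C_H+o(1))\frac{L\|v\|^2}{T^*}, \tag{9}$$

with $C_H<\infty$ and $C_{1/2}=6$. We write $\mathbb P=\mu(d\omega)\mathbf P_\omega$ and $\mathbb P_0=\mu\otimes\mathbf P_0$.

A procedure with bounded risk can only rarely leave the true resonance weakly excited.

**Lemma 3.2.** *For every procedure and every $\sigma\ge1$,*
$$\mathbf P_\omega(\|A_\omega v\|^2\le\sigma)\le CRL\sigma/\Omega+e^{-cL^2}.$$

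*Proof.* Call the event $B$. Choose $\vartheta'\in\mathbb K$ at distance $\delta=\Omega/(L\sqrt\sigma)$ from $\vartheta$. By (5) and (7), the two drifts differ on $B$ by at most $C/L$ in norm. The estimator is at distance at least $\delta/2$ from $\vartheta$ or from $\vartheta'$. Each of these events has probability at most $CRL\sigma/\Omega$ under the corresponding law, by Chebyshev's inequality and (7). Apply (8) with $\zeta=1$ to the intersection of $B$ with the second event. ∎

Next, energy spent before the resonance is located is lost. Call $\phi:[a\Omega,b\Omega]\to[0,1]$ a *weight* if it vanishes at both ends, has Lipschitz constant $O(1)$, and satisfies $\int\phi^2d\mu\ge c$. Let $\mathbb P^\phi$ be the joint law with prior proportional to $\phi^2\mu$. For the weight $\phi_0=\min(1,\omega-a\Omega,b\Omega-\omega)$, this law is within $o(1)$ of $\mathbb P$ in total variation.

**Lemma 3.3.** *Let $t$ be a stopping time such that $\|A_\omega v^t\|^2/\Omega\to0$ in $\mathbb P^\phi$-probability. Then*
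$$\frac1R\le\frac{\mathbb E^\phi\|v-v^t\|^2}T+o(1)\le1-\frac{\mathbb E^\phi\|v^t\|^2}T+o(1).$$

*Proof.* We use the weighted van Trees argument [6]. Let $\psi$ be the prior density of $\vartheta$. Differentiation under the expectation is allowed because $\|v\|^2\le T$ and $A_\omega$ is smooth in operator norm. Integration by parts gives
$$\mathbb E^\phi\Big[(\hat\vartheta-\vartheta)\Big(\frac{\psi'}{\psi}-\int A_\omega^2v\,dW\Big)\Big]=1 .$$
By the Cauchy–Schwarz inequality,
$$\frac1R\le\mathbb E^\phi\,\frac{\|A_\omega^2v\|^2+(\psi'/\psi)^2}{\mathcal J_T}.$$
Since $\mathbb E^\phi(\psi'/\psi)^2=O(\Omega^{-2})$, the prior contributes $o(1)$. Finally, (7) gives
$$\frac{\|A_\omega^2v\|}{\sqrt{\mathcal J_T}}\le\frac{\|v-v^t\|}{\sqrt T}+\min\Big(1,\frac{C\|A_\omega v^t\|}{\sqrt\Omega}\Big).\qquad∎$$

Taking $t=0$ shows that $\liminf\mathcal R_\infty\ge1$. By (9), the lemma also applies to the deterministic first stage. This gives $\mathcal R_1\to\infty$ and, for any finite number of stages,

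$$1/R\le1-\|v^{t_1}\|^2/T+o(1). \tag{10}$$

Lastly, a resonance below the level $2L$ cannot be detected, whatever the input.

**Lemma 3.4.** *Fix $\varepsilon>0$ and $C$. Let $v$ be deterministic with $\|v\|^2\le T$, and let $I\subset[0,T]$ be an interval. Let $\mu'\le C\mu$ be a probability measure such that $\|G_\omega v\|_I^2\le(2-\varepsilon)L$ for $\mu'$-almost every $\omega$. Consider the increments of $Z$ on $I$, with drift $G_\omega v$ and $\omega\sim\mu'$. Their law is within $o(1)$ of the driftless law in total variation, uniformly in $v$, $I$ and $\mu'$.*

### 3.3 Proof of Theorems 1 and 2: lower bounds

We consider a sequence of procedures and pass to subsequences when needed.

#### 3.3.1 Arbitrary feedback

Let $\gamma<1$. Suppose first that

$$\mathbb E_0\|A_\omega v\|^2\le(6\gamma+o(1))L. \tag{11}$$

For $H=\frac12$ this follows from (9). As in [1, 5], we compare with pure noise. By (11), the Kullback–Leibler divergence satisfies $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le(3\gamma+o(1))L$.

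Let $B=\{|\hat\vartheta-\vartheta|\ge\Omega^2/L\}$. Under $\mathbb P_0$ the estimator is independent of $\omega$, so $\mathbb P_0(B)\to1$. The data processing inequality gives
$$\mathbb P_0(B)\log\frac1{\mathbb P(B)}\le \mathrm{KL}(\mathbb P_0\|\mathbb P)+\log2 .$$
Hence $\mathbb P(B)\ge\Omega^{-3\gamma-o(1)}$, and
$$R\ge cTL^{-2}\,\mathbb P(B)\ge\Omega^{3(1-\gamma)-o(1)}.$$

Now let $H$ be arbitrary, and suppose that $R\le1+o(1)$. Put $\tau=\Omega^{-3/4}$. By Lemma 3.1, $\|A_\omega v\|^2_{[0,\tau]}\le CL\Omega^{-1/2}$. So $\mathbf P_\omega$ and $\mathbf P_0$ are within $o(1)$ in total variation on $\mathcal F_\tau$. By (9), $\mathbb E_0\|A_\omega v^\tau\|^2=O(L)$. Lemma 3.3 therefore applies with $t=\tau$ and $\phi_0$, and yields $\mathbf E_0\|v^\tau\|^2=o(T)$.

Applying Lemma 3.1 to $v^\tau$ and to $v-v^\tau$, we get
$$\mathbf E_0\|(A_\omega-G_\omega)v\|^2\le C\Omega^{-3}\big(\mathbf E_0\|v^\tau\|^2+\Omega^{-1/4}T\big)=o(L).$$
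Thus (11) holds and $R\to\infty$, a contradiction. This proves the lower bounds in Theorem 1.

#### 3.3.2 Two stages

Let $H=\frac12$ and let $R$ be bounded. Put
$$p(\omega)=\frac{\|G_\omega v\|^2_{[0,t_1]}}L,\qquad q(\omega)=\frac{\|G_\omega v\|^2_{[t_1,T]}}L,\qquad\beta=\frac{\|v^{t_1}\|^2}{T^*}.$$
The function $p$ is deterministic, while $q$ and the whole input are $\mathcal F_{t_1}$-measurable.

*Step 1: $p\ge4-o(1)$ outside a set of vanishing $\mu$-measure.* By (9), $\mathbf E_0\|G_\omega v\|^2\le L^2$ outside a set of measure $O(1/L)$. For such $\omega$, let $B=\{\|G_\omega v\|^2\le\Omega^{1/2}\}\in\mathcal F_{t_1}$. Markov's inequality and Lemma 3.2 bound both $\mathbf P_0(B^c)$ and $\mathbf P_\omega(B)$ by $\Omega^{-1/2+o(1)}$.

On $\mathcal F_{t_1}$ the two laws are Gaussian shifts at distance $\sqrt{pL}$. By the Neyman–Pearson lemma, the larger error probability is at least $\Phi(-\sqrt{pL}/2)$, where $\Phi$ is the normal distribution function. Hence $p/8\ge\frac12-o(1)$.

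*Step 2: for each $\varepsilon>0$, the event $D=\{q<8-\varepsilon,\ p+q/4<6-\varepsilon\}$ satisfies $\mathbb P_0(D)\to0$.* Suppose instead that $\mathbb P_0(D)\ge2\delta$ for a fixed $\delta>0$. Define a law $\mathbb Q$ by drawing $\omega$ from $\mu$, and giving $Z$ the drift $0$ before $t_1$ and $\frac12G_\omega v$ afterwards. Under $\mathbb Q$, the first-stage data $z$ are independent of $\omega$. With probability at least $\delta$, the section $D_z$ has $\mu(D_z)\ge\delta$.

For such $z$, cut $D_z$ from left to right into three parts of equal measure. The values of $\vartheta$ in the two outer parts are at least $2c\Omega^2$ apart, with $c$ depending on $\delta$. Since $q/4<2-\varepsilon/4$, Lemma 3.4 applies to the input $v/2$ and to $\mu$ conditioned on either outer part. The two resulting laws of the second-stage data are within $o(1)$ of each other. So the two conditional probabilities of $B=\{|\hat\vartheta-\vartheta|\ge c\Omega^2\}$ add up to at least $1-o(1)$. It follows that $\mathbb Q(B\cap D)\ge\delta^2/4$.

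On $D$, the drifts under $\mathbb Q$ and $\mathbb P$ differ in squared norm by $(p+q/4)L\le(6-\varepsilon)L$. By (8) with $\zeta=\varepsilon L/4$, we get $\mathbb P(B)\ge c\,\Omega^{-3+\varepsilon/4}$. Then $R\ge cT\,\mathbb P(B)\to\infty$, a contradiction.

*Step 3.* By Steps 1 and 2, both $p\ge4-o(1)$ and $p+q/4\ge6-\varepsilon$ hold with $\mathbb P_0$-probability tending to one. By (9),
$$\int p\,d\mu\le6\beta+o(1),\qquad \int(p+q)\,d\mu\le6\gamma+o(1).$$
Write $p+q/4=\frac34p+\frac14(p+q)$, take expectations, and let $\varepsilon\to0$. We obtain $6\beta\ge4-o(1)$ and $\frac92\beta+\frac32\gamma\ge6-o(1)$. Thus $\beta\ge\frac13\max(2,4-\gamma)-o(1)$, and (10) gives the lower bound for $\mathcal R_2$.

#### 3.3.3 Three stages

Let $H$ be arbitrary and let $R$ be bounded. Fix $0<\beta<2/C_H$, and put
$$F=\{\|v^{t_2}\|^2\le\beta T^*\},\qquad F'=\{\|A_\omega v^{t_2}\|^2>\Omega/L\}.$$
Both events depend on the data only through the first stage. By (9), $\mathbb P_0(F')\le CL^2/\Omega$.

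We claim that $\mathbf P_0(F)\le\Omega^{-\eta}$ for some $\eta>0$. Choose $\delta>0$ with $C_H\beta<2-4\delta$, and let
$$B_\omega=\{\|A_\omega v\|^2_{[0,t_2]}\le(2-4\delta)L,\ \ \|A_\omega v\|^2\le L^2\}\in\mathcal F_{t_2}.$$
On each path in $F$, (9) and Markov's inequality show that $B_\omega$ occurs for a set of $\omega$ of measure at least $c$. Hence $c\,\mathbf P_0(F)\le\int\mathbf P_0(B_\omega)\,d\mu$. By (8) with $\zeta=\delta L$ and Lemma 3.2,
$$\mathbf P_0(B_\omega)\le\Omega^{1-\delta}\mathbf P_\omega(B_\omega)+\Omega^{-\delta^2/4}\le CL^3\Omega^{-\delta}+\Omega^{-\delta^2/4}.$$
This proves the claim.

If some weight $\phi$ satisfies $\mathbb P^\phi(F\cup F')\to0$, then Lemma 3.3 with $t=t_2$ gives

$$1/R\le1-\beta/\gamma+o(1). \tag{12}$$

Let $p(\omega)=\|A_\omega v\|^2_{[0,t_1]}/L$.

*Proof of Theorem 2(1).* Suppose that $R\le1+o(1)$. By (10) and (9), $\int p\,d\mu\to0$. Apply (8) with $d=\zeta=\varepsilon L$ to those $\omega$ for which $p\le\varepsilon$. This gives
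$$\mathbb P(F\cup F')\le\Omega^{3\varepsilon/2}\,\mathbb P_0(F\cup F')+o(1),$$
which tends to zero for small $\varepsilon$. So (12) holds with $\phi_0$, a contradiction.

*The sharp bound for $H=\frac12$.* Now $\beta$ may be any number in $(0,\frac13)$. Fix $\varepsilon>0$. If $\mu(p\le2-2\varepsilon)\to0$, then (9) gives $\|v^{t_1}\|^2\ge(1-\varepsilon-o(1))T^*/3$, and we use (10).

Otherwise $\mu(p\le2-2\varepsilon)\ge c$ along a subsequence. By (5), (7) and causality, $|p'|\le Cp$. Hence $\phi=\min\{\phi_0,(2-\varepsilon-p)_+/\varepsilon\}$ is a weight, and $p\le2-\varepsilon$ on its support. Lemma 3.4 gives $\mathbb P^\phi(F)\le\mathbf P_0(F)+o(1)\to0$. By (8) with $\zeta=\varepsilon L/4$,
$$\mathbb P^\phi(F')\le C\Omega^{1-\varepsilon/4}\,\mathbb P_0(F')+o(1)\to0.$$
So (12) holds. Letting $\varepsilon\to0$ and $\beta\to\frac13$, the two cases together give $\limsup1/\mathcal R_3\le1-1/(3\gamma)$ for all $\gamma>1$.

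### 3.4 Proof of Theorems 1 and 2: the procedures

#### 3.4.1 Sums of tones

Let $h=L^{-1/4}$, and use the frequencies $\nu_j=jh$ that lie in $[a\Omega-L,b\Omega+L]$. Their number is $n\asymp\Omega L^{1/4}$. Those in $[a\Omega,b\Omega]$ are called *candidates*, and $j^*$ is the candidate nearest to $\omega$.

Let $\Delta$ be the largest multiple of $2\pi/h$ not exceeding $T/5$. The input vanishes outside the four *blocks* $[i\Delta,(i+1)\Delta)$, $1\le i\le4$, and in particular on $[0,1]$. On a block we take
$$v(t)=\sum_j\sqrt{2e_j/\Delta}\,\cos\nu_jt ,$$
where the $e_j\ge0$ are chosen beforehand. The block has energy $\sum e_j$. We record $X_j=\sqrt{2/\Delta}\int e^{-i\nu_jt}dZ_t$, with the integral taken over the block.

Switching a tone of unit amplitude on or off at time $t'$ adds a transient to $G_\omega v$ that is bounded by $Ce^{-k(t-t')/2}/(\Omega(1+|\nu_j-\omega|))$. By the Cauchy–Schwarz inequality, all transients together have squared norm $O(\Omega^{-2}/h)$. They are negligible, as is $(A_\omega-G_\omega)v$. For every $H$, we may therefore compute risks in the model

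$$X_j=\sqrt{e_j}\,g_\omega(\nu_j)+\xi_j , \tag{13}$$

where the real and imaginary parts of all $\xi_j$, in all blocks, are independent standard normal variables.

Let $\mathcal E$ be the event that all $|\xi_j|\le4\sqrt L$. Its complement has probability at most $4n\Omega^{-8}$ and contributes $o(1)$ to the risk. From now on $\ell$ stands for $\ell1_{\mathcal E}$.

Call a tone *strong* if $e_j\ge\Omega^2L^{5/4}$. On $\mathcal E$, by (6), every strong tone satisfies

$$\alpha_j:=\frac{k\nu_j|X_j|}{\sqrt{e_j}}=\Big(1+\frac{4(\nu_j-\omega)^2}{k^2}\Big)^{-1/2}+o(1). \tag{14}$$

A strong tone *rings* if $\alpha_j\ge\frac12$. It then supplies the estimate $\tilde\vartheta_j=\nu_j^2+\operatorname{Re}(\sqrt{e_j}/X_j)$. On $\mathcal E$, a ringing tone has $|g_\omega(\nu_j)|\asymp1/\Omega$ and
$$\tilde\vartheta_j-\vartheta=-\operatorname{Re}\frac{\xi_j}{g_\omega(\nu_j)X_j}=-\operatorname{Re}\frac{(1+o(1))\,\xi_j}{\sqrt{e_j}\,g_\omega(\nu_j)^2}.$$
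Its loss is therefore at most $CTL/e_j\le\Omega^{1+o(1)}$. If $|\nu_j-\omega|=O(\varepsilon)$ with $\varepsilon$ small, a strong tone does ring on $\mathcal E$. By (6) and (7), its expected loss given the past is then at most

$$(1+O(\varepsilon)+o(1))\,T/e_j . \tag{15}$$

#### 3.4.2 Sweeps and probes

Let $p$ be a fixed positive continuous function on a neighbourhood of $[a,b]$. A *sweep with profile $p$* is a block with
$$e_j=\frac{2k}\pi\,hL\,\nu_j^2\,p(\nu_j/\Omega).$$
Its energy is $(\bar p/6+o(1))T^*$, where $\bar p=\int p(\omega/\Omega)\,d\mu$.

Put $S_\omega=(\sqrt{e_j}\,g_\omega(\nu_j))_j\in\mathbb C^n$, and use the real scalar product on $\mathbb C^n$. Rank the candidates by decreasing value of
$$U_j=\langle S_{\nu_j},X\rangle/|S_{\nu_j}| .$$
The first candidate is the *leader*. Let $\rho$ be the rank of $j^*$, and let $\rho'$ count the candidates with $|\nu_j-\omega|>L$ and $U_j\ge U_{j^*}$. Then $\rho\le\rho'+L^2$. A *miss* is the event $\rho>\Omega/\sqrt L$. An *alarm* is the event $\max_jU_j\ge2\sqrt L$.

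**Lemma 3.5.** *With $p=p(\omega/\Omega)$,*
$$\mathbf P_\omega(\text{miss})\le\Omega^{-p/2+o(1)},\qquad\mathbf P_\omega(\text{miss and alarm})\le\Omega^{-1-p/2+o(1)},\qquad\mathbf E_\omega\rho'\le\Omega^{1-p/4+o(1)}.$$
*If $\min_{[a,b]} p>4$ and $\varepsilon>0$, then for some $\eta>0$, with probability at least $1-\Omega^{-\eta}$, there is an alarm and the leader is within $\varepsilon$ of $\omega$.*

A *probe* is a block that follows a sweep. To the candidate of rank $i\le\Omega/\sqrt L$ it gives the energy
$$\Omega^2L^{5/4}+\frac{\Omega^3}{iL},$$
and to the other frequencies it gives none. Its tones are strong, and its total energy is $O(\Omega^3L^{3/4})=o(T)$.

All our procedures use the same estimator. If some tone rings, take $\tilde\vartheta_j$ from a ringing tone of largest energy. Otherwise take $\nu_j^2$, where $j$ is the leader of the last sweep. Then project on $\mathbb K$.

If a sweep without a miss is followed by a probe, the tone $j^*$ rings on $\mathcal E$. Hence

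$$\ell\le CL^3\rho\le CL^3(L^2+\rho'). \tag{16}$$

By Lemma 3.5 and $\ell\le CT$, a sweep with profile $p$ followed by a probe thus guarantees

$$\mathbf E_\omega[\ell\mid\text{past}]\le\Omega^{o(1)}\big(1+\Omega^{1-p/4}+\Omega^{3-p/2}\big). \tag{17}$$

If the last sweep has $\rho'=0$, its leader is within $L$ of $\omega$. Then $\ell\le\Omega^{1+o(1)}$, whether or not a tone rings. So a last sweep with profile $q$ guarantees, even without a probe,

$$\mathbf E_\omega[\ell\mid\text{past}]\le\Omega^{o(1)}\big(\Omega+\Omega^{4-q/4}\big). \tag{18}$$

To *tune to $\nu_j$* means to spend all the remaining energy on that single tone. In each construction below, $\varepsilon>0$ is small and tends to zero after $\Omega\to\infty$.

#### 3.4.3 Four stages

Let $\gamma>1$. Stage 1 is a sweep with $p\equiv\varepsilon$, and stage 2 is a probe. Declare *success* if some probe tone has $\alpha_j\ge1-\varepsilon^2$. On success, stage 3 tunes to such a tone. On failure, stage 3 is a sweep with $p\equiv6$ and stage 4 is a probe. The latter branch uses energy $(1+\varepsilon/6+o(1))T^*<T$.

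By (14), on $\mathcal E$, success implies $|\nu_j-\omega|=O(\varepsilon)$, and failure implies a miss in stage 1. By (15), (17) and Lemma 3.5,
$$R\le1+O(\varepsilon)+o(1)+\Omega^{-\varepsilon/2+o(1)} .$$
This completes the proof of Theorem 1(1).

#### 3.4.4 Three stages

Let $\gamma>\frac73$. Proceed as above, but with $p\equiv2+\varepsilon$ in stage 1. On failure, finish with a sweep of profile $q\equiv12$. This branch uses energy $(14+\varepsilon+o(1))T^*/6<T$. By (15), (18) and Lemma 3.5,
$$R\le\frac{1+O(\varepsilon)+o(1)}{1-1/(3\gamma)}+\Omega^{-1-\varepsilon/2}\,\Omega^{1+o(1)} .$$
This matches the lower bound of Section 3.3.3.

#### 3.4.5 Two stages

If $\gamma<1$, use a sweep with $p\equiv6\gamma-\varepsilon$ and then a probe. By (17), $R\le\Omega^{3(1-\gamma)+\varepsilon/2+o(1)}$. This completes the proof of Theorem 1.

For $\gamma>1$ we treat two parts of the band differently. Fix $0<\kappa<\min(1,\gamma-1)$ and a sub-band of $\mu$-measure $\kappa$. Take $(p,q)=(4+\varepsilon,8)$ on the sub-band and $(p,q)=(6+\varepsilon,\varepsilon/2)$ elsewhere. Raise both functions near their jumps to make them continuous, keeping
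$$\bar p\le6-2\kappa+2\varepsilon,\qquad\bar q\le8\kappa+\varepsilon .$$
Then $\bar p+\bar q<6\gamma$ for small $\varepsilon$, so the energy suffices for both sweeps and a probe.

Stage 1 is a sweep with profile $p$. Stage 2 consists of two blocks, both determined by stage 1. The first is a probe. The second tunes to the leader if there was an alarm, and is a sweep with profile $q$ otherwise. We split the risk according to the outcome of stage 1.

- *Alarm, with the leader within $\varepsilon$ of $\omega$.* By (15), this contributes at most $(1+O(\varepsilon)+o(1))/(1-\bar p/(6\gamma))$.
- *Any other outcome without a miss.* By (16) and Lemma 3.5, this contributes at most $CL^3(L^2\Omega^{-\eta}+\Omega^{1-p/4+o(1)})=o(1)$.
- *Miss and alarm.* This contributes at most $\Omega^{3-1-p/2+o(1)}=o(1)$.
- *Miss and no alarm.* Where $p\ge6+\varepsilon$, this contributes at most $\Omega^{3-p/2+o(1)}=o(1)$. Elsewhere $q\ge8$, and (18) gives $\Omega^{2-p/2+o(1)}=o(1)$.

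Let $\varepsilon\to0$, and then $\kappa\to\min(1,\gamma-1)$. The bound on $\bar p$ tends to $\max(4,8-2\gamma)$, which matches Section 3.3.2. This completes the proof of Theorem 2. ∎

## 4. Proof of Lemmas 3.1, 3.4 and 3.5

### 4.1 The fractional perturbation: proof of Lemma 3.1

Define $\tilde If(t)=\int_0^t\cosh(s\log(t/r))f(r)\,dr$. We have $I^1Q^{-1}=Q^{-1}\tilde I$, which is a form of the two-dimensional representation in [10]. To check this, note that both sides are bounded from $L^2[0,T]$ to $L^1[0,T]$. Both send the monomial $t^j$ to
$$\frac{c_H\,\Gamma(j+1-s)}{j!\,(j+1+s)}\,t^{j+1+s}.$$

Put $\lambda=-k/2+i\omega$. For $t\ge r>0$ let $K(t,r)=y(t)$, where

$$y'=\lambda y+\frac stz,\qquad z'=\frac sty,\qquad y(r)=1,\quad z(r)=0 . \tag{19}$$

Differentiating $|y|^2+|z|^2$ gives $(|y|^2+|z|^2)^{1/2}\le(t/r)^s$. With $\lambda$ replaced by $0$, the solution is $y=\cosh(s\log(t/r))$. By variation of constants, the Volterra operator $K$ therefore satisfies $Kv=\tilde I(v+\lambda Kv)$.

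It follows that $f=Q^{-1}Kv$ solves $f=I^1(u+\lambda f)$. The solution of (1) is $x=\omega^{-1}\operatorname{Im}f$. Hence $A_\omega$ has kernel $\omega^{-1}\operatorname{Im}K(t,r)$, while $G_\omega$ has kernel $\omega^{-1}\operatorname{Im}e^{\lambda(t-r)}$.

For $t\ge r_1=\max(r,1/|\lambda|)$, put $\delta(t)=s/(\lambda t)$, so that $|\delta|<\frac12$. Set $\tilde y=y+\delta z$ and $\tilde z=z-\delta y$. Then (19) gives
$$\tilde y'=\lambda\tilde y+\delta'z+\lambda\delta^2y,\qquad\tilde z'=-\delta'y-\lambda\delta^2z .$$
The coefficients $|\delta'|$ and $|\lambda\delta^2|$ are at most $1/(|\lambda|t^2)$, whose integral over $[r_1,\infty)$ is at most $1$. Also $|y|+|z|\le2(|\tilde y|+|\tilde z|)$. Gronwall's inequality yields

$$|y|+|z|\le C(r_1/r)^s\qquad(t\ge r). \tag{20}$$

Consequently, for $t\ge r_1$,
$$|\tilde y(t)-e^{\lambda(t-r_1)}\tilde y(r_1)|\le C(r_1/r)^s\int_{r_1}^t\frac{e^{-k(t-\sigma)/2}}{|\lambda|\sigma^2}\,d\sigma .$$
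By Young's inequality, the right side has $L^2(r_1,\infty)$ norm at most $C(r_1/r)^s/(|\lambda|r_1)$.

Suppose that $r\ge1/|\lambda|$. Then $\tilde y(r)=1$ and $\tilde z(r)=-\delta(r)$. The equation for $\tilde z$ gives $|z|\le C/(|\lambda|r)$, so $|y-\tilde y|\le C/(|\lambda|^2rt)$.

If instead $r<1/|\lambda|$, use (20) on $[r,r_1]$, and $|y-\tilde y|\le C(r_1/r)^s/(|\lambda|t)$ afterwards. Since $|\lambda|\asymp\Omega$, both cases give
$$\|K(\cdot,r)-e^{\lambda(\cdot-r)}\|_{L^2(r,\infty)}\le C\min\{(\Omega r)^{-s},(\Omega r)^{-1}\}.$$
Because $s<\frac12$, the square of this bound has integral at most $C/(\Omega(1+\Omega\tau))$ over $r\ge\tau$. The first assertion follows by bounding the operator norm by the Hilbert–Schmidt norm.

By (20), $\iint_{0<r<t<\tau}|K|^2\le C\tau^2$ when $\tau\ge1/\Omega$. This gives the second assertion. ∎

### 4.2 Undetectable resonances: proof of Lemma 3.4

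We first show that the responses to any input are nearly orthogonal on average:

$$\iint|\langle G_\omega v,G_{\omega'}v\rangle_I|\,\mu(d\omega)\mu(d\omega')\le CL^3/\Omega . \tag{21}$$

By subtraction it suffices to treat $I=[0,t]$. By causality we may set $v=0$ after $t$. Write the scalar product as an integral over $[0,\infty)$ minus an integral over $[t,\infty)$.

By (6), $\sup_\nu\int|g_\omega(\nu)|\,d\mu\le CL/\Omega^2$. So Plancherel's theorem bounds the contribution of the first integral by $CTL^2/\Omega^4$.

After time $t$, the response is the free oscillation $\omega^{-1}\operatorname{Im}(y_\omega e^{\lambda(\cdot-t)})$, where $y_\omega=\int_0^te^{\lambda(t-r)}v(r)\,dr$. The second integral is therefore at most
$$\frac{C\,|y_\omega y_{\omega'}|}{\Omega^2(1+|\omega-\omega'|)}$$
in absolute value. Plancherel's theorem gives $\int|y_\omega|^2d\omega\le2\pi T$. Using $2|y_\omega y_{\omega'}|\le|y_\omega|^2+|y_{\omega'}|^2$, this integral contributes at most $CTL/\Omega^4$. This proves (21).

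We now use the truncated second moment method [9]. Let $\Lambda_\omega$ be the likelihood ratio on $I$ with respect to $\mathbf P_0$. Put $N=\Omega^{1-\varepsilon/4}$ and $\tilde\Lambda_\omega=\Lambda_\omega1\{\Lambda_\omega\le N\}$. Under the law with drift, $\log\Lambda_\omega$ is Gaussian with mean at most $(1-\varepsilon/2)L$ and variance at most $2L$. Hence $\mathbf E_0\tilde\Lambda_\omega\to1$ uniformly.

With $\sigma=\langle G_\omega v,G_{\omega'}v\rangle_I$,
$$\mathbf E_0\tilde\Lambda_\omega\tilde\Lambda_{\omega'}\le\min(e^\sigma,N)\le1+2N|\sigma| .$$
By (21), the second moment of $\int\tilde\Lambda_\omega\,d\mu'$ is at most $1+CL^3\Omega^{-\varepsilon/4}$. So this variable tends to $1$ in $L^2(\mathbf P_0)$. The discarded part is nonnegative with mean $o(1)$. Therefore $\int\Lambda_\omega\,d\mu'\to1$ in $L^1(\mathbf P_0)$. ∎

### 4.3 The ranking of the candidates: proof of Lemma 3.5

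By (6), the coordinates of $S_\omega$ satisfy

$$|(S_\omega)_j|\le\frac{C\sqrt{hL}}{1+|\nu_j-\omega|}. \tag{22}$$

In $\langle S_\omega,S_{\omega'}\rangle$, the terms with $|\nu_j-\omega|>L$ or $|\nu_j-\omega'|>L$ contribute $o(L)$, by the Cauchy–Schwarz inequality. Up to an error $o(L)$, the other terms give $Lp(\omega/\Omega)$ times a Riemann sum of mesh $h$ for
$$\frac k{2\pi}\operatorname{Re}\int_{\mathbb R}\frac{d\nu}{(\omega-\nu+ik/2)(\omega'-\nu-ik/2)}=\frac{k^2}{k^2+(\omega-\omega')^2}.$$
The integrand has uniformly bounded variation, so the approximation is uniform.

Put $\chi_j=k^2/(k^2+(\nu_j-\omega)^2)$ and $U_*=U_{j^*}$. The variables $U_j$ are jointly Gaussian with unit variances, and the computation above gives

$$\mathbf E_\omega U_j=(\sqrt p\,\chi_j+o(1))\sqrt L,\qquad\operatorname{Cov}(U_j,U_*)=\chi_j+o(1),\qquad\chi_{j^*}=1-o(1). \tag{23}$$

*Misses.* By (22), $\sum_j|\langle S_{\nu_j},S_\omega\rangle|\le CL^3/h$. So the mean vector of $U$ has norm at most $CL^3$, and its covariance matrix has absolute row sums at most $CL^3$. Gaussian concentration gives $\sum_jU_j^2\le9n$, except with probability $e^{-cn/L^3}$.

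Fix a small $\delta>0$. When $\sum_jU_j^2\le9n$, at most $9n/(\delta^2L)=o(\Omega/\sqrt L)$ of the $U_j$ exceed $\delta\sqrt L$. A miss then forces $U_*\le\delta\sqrt L$. By (23), this has probability at most $\Omega^{-(\sqrt p-\delta)^2/2+o(1)}$. Letting $\delta\to0$ proves the first bound.

*Misses with an alarm.* The residual $U_j'=U_j-\operatorname{Cov}(U_j,U_*)U_*$ is independent of $U_*$. By (23), it has mean $o(\sqrt L)$ and variance at most $1$. If $-2\sqrt L\le U_*\le\delta\sqrt L$ and $U_j\ge2\sqrt L$, then $U_j'\ge(2-\delta-o(1))\sqrt L$. Summing over $j$ bounds the probability of this case by
$$\Omega^{1-(2-\delta)^2/2-(\sqrt p-\delta)^2/2+o(1)} .$$
The case $U_*<-2\sqrt L$ has probability at most $\Omega^{-2-p/2+o(1)}$. Letting $\delta\to0$ proves the second bound.

*Ranks.* For fixed $\varepsilon>0$ and $|\nu_j-\omega|\ge\varepsilon$, (23) gives
$$\mathbf P_\omega(U_j\ge U_*)\le\Omega^{-p(1-\chi_j)/4+o(1)} .$$
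When $|\nu_j-\omega|>L$ we have $\chi_j=o(1)$. Summing over these candidates gives the bound on $\mathbf E_\omega\rho'$.

Finally, let $\min p>4$. There are at most $L^2$ candidates with $\varepsilon\le|\nu_j-\omega|\le L$, and for them $1-\chi_j\ge c$. Together with the bound on $\mathbf E_\omega\rho'$, this shows that the leader is within $\varepsilon$ of $\omega$ except with polynomially small probability. Moreover,
$$\mathbf P_\omega(\text{no alarm})\le\mathbf P_\omega(U_*<2\sqrt L)\le\Omega^{-(\sqrt p-2)^2/2+o(1)} .$$
This proves the last assertion. ∎
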